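# VARIABLE SELECTION BY $L_1$-REGULARIZED MINIMAX REGRESSION: AN ALL-OR-NOTHING LAW FOR BOUNDED RANDOM DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_1$-regularized random convex algorithm of Campi and Carè follows the solution path of a minimax program until a budget of $q$ nonzero variables is spent, and then reoptimizes over these variables. Its cost is certified from a number $N$ of scenarios of order $q\ln d$, where $d$ is the number of variables. This paper asks whether the selected variables are the right ones. We study minimax regression of a fixed $k$-sparse vector, with independent design entries and noise whose densities are even, continuous, and positive on bounded intervals. For $N>q$, the probability that some point of the path with at most $q$ nonzero components uses *even one* relevant variable is at most $C^q\sqrt{N/d}$. Conversely, let $N\ge Kq\ln d$. Then *all* relevant variables are selected with prescribed probability if $q\ge K\ln(2+d/N)$, or if $q\ge k$ and $N\ge Kd$. The constants depend on the fixed model, and $K$ also depends on the prescribed probability. In this model, therefore, every fixed budget $q\ge k$ has its selection threshold at $N$ of order $d$, exponentially above the sample size that certifies the cost.

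**Key words.** random convex programs, $L_1$-regularization, minimax regression, variable selection, scenario optimization

**AMS subject classifications.** 90C15, 90C05, 62J07, 60D05

## 1. Introduction

Consider $N$ noisy measurements, or *scenarios*, of a vector $z\in\mathbb R^d$:

$$a^{(i)}=z^Tb^{(i)}+\sigma b_0^{(i)},\qquad b^{(i)}=(b^{(i)}_1,\dots,b^{(i)}_d)^T,\qquad i=1,\dots,N. \tag{1.1}$$

Exactly $k$ components of $z$ are nonzero. We label them $1,\dots,k$ and call these variables *relevant*. The others are *spurious*. Except in section 5, we work under the following assumption.

ASSUMPTION 1. *The variables $b_j^{(i)}$, $0\le j\le d$, $1\le i\le N$, are independent, with density $f_0$ for $j=0$ and density $f$ for $j\ge1$. Both densities are even, are continuous and positive on $[-1,1]$, and vanish elsewhere. The quantities $k\ge1$, $z_1,\dots,z_k$, $\sigma>0$, $f_0$, and $f$ stay fixed as $N$ and $d>k$ vary.*

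The $L_1$-regularized random convex program for these data is

$$\min_{x\in\mathbb R^d}\ F(x):=\max_{i=1,\dots,N}|a^{(i)}-x^Tb^{(i)}|\quad\text{subject to }\|x\|_1\le r. \tag{1.2}$$

The algorithm $L_1$–RCA of Campi and Carè [2] takes the largest $r$ at which the solution has $q$ nonzero components. It then minimizes $F$ over those components, obtaining a solution $x_N^*$ and a cost $L_N^*$. By [2, Theorem 3.2], if

$$N\ge\frac2\epsilon\left[\ln\frac1\beta+q\left(1+\ln\frac{de}{q}\right)\right], \tag{1.3}$$

then, with confidence $1-\beta$, the error of $x_N^*$ on a new scenario exceeds $L_N^*$ with probability at most $\epsilon$.

**The selection question.** This guarantee makes $L_N^*$ reliable, but it does not make it small. A small cost requires the relevant variables to be selected. The experiment in [2, section 4.2] is model (1.1) with uniform densities, $k=4$, $d=2000$, and $N=4000$. It found the four relevant variables with $q=6$ but not with $q=7$, and the failure was put down to regularization being a heuristic. We ask how many scenarios, and how large a budget, $L_1$–RCA needs in order to find the relevant variables.

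Under Assumption 1 the answer is very different from (1.3). Fix any $q\ge k$. If $N>q$ and $N/d\to0$, then with probability tending to one *every* selected variable is spurious, however small the fixed noise level $\sigma$ is. If $N/d\to\infty$, all relevant variables are selected with probability tending to one. If the budget may grow, and $N$ is at least a large multiple of $\ln^2d$, the smallest budget that succeeds with probability $1/2$ is of order

$$\ln(2+d/N).$$

**Earlier work.** Scenario theory has refined feasibility guarantees through observed complexity [3], VC dimension [6], and margins [7]. These results do not identify the variables that are selected.

For least squares with a standard Gaussian design, Wainwright [10] located the support recovery threshold of the lasso near $2k\ln(d-k)$. Spurious variables are known to appear early on the least squares path when $k$ is comparable to $N$ [8, 9]. The failure proved here occurs already for $k=1$, and it excludes all relevant variables.

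The closest results concern the maximum loss itself. Yi and Neykov [12] bound the estimation error of its $L_1$-penalized minimizer under uniform noise. Degraux, Peyré, Fadili, and Jacques [4] give a deterministic description of the enlarged support that appears under small noise, and they observe numerically that exact support stability fails for Gaussian matrices. To our knowledge, neither the sample size nor the budget needed for selection along the path of (1.2) has been determined before.

**Structure of the paper.** Section 2 describes the path and the algorithm. Section 3 states and proves the selection results, and section 4 draws their practical consequences. Section 5 gives a weaker lower bound for arbitrary design densities.

## 2. Minimax regression with $L_1$-regularization

### 2.1. Path points

By symmetry we take $z_1,\dots,z_k>0$. Put $z_{\min}=\min_{1\le j\le k}z_j$, $z_0=\sigma$, and $x_0=0$. A vector is *$q$-sparse* if it has at most $q$ nonzero components. The letters $c,C$ denote positive constants that depend only on the fixed quantities in Assumption 1 and may change from line to line.

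A *signed scenario* is a pair $\alpha=(i,\pm)$, and $i$ is its *row*. Write $b_{\alpha j}=\pm b_j^{(i)}$ and $\xi_\alpha=(b_{\alpha0},\dots,b_{\alpha k})$. To a vector $x$ we associate

$$u=(z_\ell-x_\ell)_{\ell=0}^k,\qquad y_\alpha=\sum_{j>k}x_jb_{\alpha j},\qquad Y=\sum_{j>k}|x_j|.$$

Then $F(x)=\max_\alpha\rho_\alpha(x)$, where $\rho_\alpha(x)=u^T\xi_\alpha-y_\alpha$. The signed scenarios that attain the maximum are *active*.

We call $x$ a *path point* if it minimizes $\Phi_\lambda=F+\lambda\|\cdot\|_1$ for some $\lambda\ge0$. By Lagrange duality, the path points are exactly the solutions of (1.2) for the various $r\ge0$. By the subgradient criterion, $x$ minimizes $\Phi_\lambda$ if and only if there is a probability vector $\mu$ on the active set such that $g_j=\sum_\alpha\mu_\alpha b_{\alpha j}$ satisfies

$$|g_j|\le\lambda\quad(1\le j\le d),\qquad g_j=\lambda\operatorname{sgn}x_j\quad\text{if }x_j\ne0. \tag{2.1}$$

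LEMMA 2.1. *Let $N>q$. Almost surely, every $q$-sparse $x$ has at most $q+1$ active signed scenarios, and their rows are distinct.*

*Proof.* Given the design, the responses have a joint density. If $F(x)=0$, the response vector lies in the span of $q<N$ columns, an event of probability zero. Hence the two signs of a row are never both active. If $q+2$ signed scenarios are active, their signed responses lie in the span of $q$ signed columns and the all-ones vector $\mathbf 1$. This is one of finitely many proper subspaces of $\mathbb R^{q+2}$. □

### 2.2. The algorithm

We use the following form of $L_1$–RCA.

(a) Choose an integer $q$ with $1\le q<\min\{N,d\}$.

(b) Among the $q$-sparse path points, take any $\bar x$ of largest 1-norm. Let $\hat S$ be its support.

(c) Minimize $F$ over the vectors supported on $\hat S$, and let $L_N^*$ be the optimal value.

The point $\bar x$ exists almost surely. Indeed, the $q$-sparse path points form a closed set, since $\lambda$ can be restricted to $[0,1]$. The set is bounded because $F\le F(0)$ on it and any $q$ columns are linearly independent.

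In [2], solutions are assumed to be unique, and their number of nonzero components is assumed to rise in unit steps and to end at $d$. In that case (b) is the rule of [2]. The present wording also makes sense for $N<d$.

The next lemma gives the cost of omitting relevant variables.

LEMMA 2.2. *For each $\theta\in(0,1)$ there are $c_\theta,C_\theta>0$ such that, if $N\ge C_\theta q\ln d$, then with probability at least $1-e^{-c_\theta N}$ every $q$-sparse $x$ satisfies*

$$F(x)\ge(1-\theta)\Big(\sigma+\sum_{1\le j\le k:\ x_j=0}z_j\Big).$$

*Proof.* Fix a support $S$ with $|S|\le q$, and let $I=\{0,\dots,k\}\setminus S$. Let $n$ be the number of rows with $b_\ell^{(i)}\ge1-\theta$ for all $\ell\in I$. Except with exponentially small probability, $n$ is at least a fixed fraction of $N$.

The restrictions $b_S^{(i)}$ of these rows are independent, symmetric, and in general position. By Wendel's theorem [11], they lie in a common open half-space bounded by a hyperplane through the origin with probability $2^{1-n}\sum_{i<|S|}\binom{n-1}{i}$. This is exponentially small in $N$ when $C_\theta$ is large.

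Outside this event, for every $x$ with support $S$, one of these rows has $(z-x)_S^Tb_S^{(i)}\ge0$. Its residual is at least $(1-\theta)\sum_{\ell\in I}z_\ell$. A union bound over at most $d^{2q}$ supports completes the proof. □

## 3. Theory: Selection results

THEOREM 3.1. *Under Assumption 1 there is a constant $C$ such that, for all $d>k$ and $N>q\ge1$,*

$$\mathbb P\{\text{some $q$-sparse path point has a nonzero relevant component}\}\le C^q\sqrt{N/d}. \tag{3.1}$$

THEOREM 3.2. *Under Assumption 1, for each $\beta\in(0,1)$ there is a constant $K$ with the following property. Suppose that $N\ge Kq\ln d$ and that either*

(i) *$q\ge k$ and $N\ge Kd$, or*

(ii) *$q\ge K\ln(2+d/N)$.*

*Then, with probability at least $1-\beta$, the set $\hat S$ contains all relevant variables and $L_N^*\le\sigma$.*

COROLLARY 3.3. *Let Assumption 1 hold.*

(a) *Fix $q\ge k$, and let $d\to\infty$ and $N/\ln d\to\infty$. If $N/d\to0$, then $\hat S$ contains no relevant variable with probability tending to one, and $L_N^*\to\sigma+\|z\|_1$ in probability. If $N/d\to\infty$, then $\hat S$ contains all of them with probability tending to one, and $L_N^*\to\sigma$ in probability.*

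(b) *Let $q^*$ be the smallest budget for which $\hat S$ contains all relevant variables with probability at least $1/2$. For large $d$ and $N\ge C\ln^2d$,*

$$c\ln(2+d/N)\le q^*\le C\ln(2+d/N).$$

*Proof.* The selection claims in (a) follow from the two theorems. The limits of the cost follow from Lemma 2.2, together with $F(0)\le\sigma+\|z\|_1$ and $F(z)\le\sigma$. In (b), Theorem 3.2(ii) gives the upper bound. The lower bound follows from $q^*\ge1$ and $C^{q^*}\sqrt{N/d}\ge1/2$. □

Three remarks precede the proofs of the theorems.

REMARK 3.1 (the failing regime). *The limit $\sigma+\|z\|_1$ is the worst-case error of $x=0$. In the first regime of Corollary 3.3(a), optimization asymptotically gains nothing.*

REMARK 3.2 (other stopping rules). *Theorem 3.1 holds simultaneously over the whole path. It covers every grid and every data-dependent choice of $r$ that returns a $q$-sparse point. Theorem 3.2 concerns the exact path and makes no claim for a prescribed grid.*

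REMARK 3.3 (origin of the ratio $d/N$). *The following picture is only a guide to the proofs. Without spurious variables, a vertex of the path rests on $k+1$ scenarios whose vectors $\xi_\alpha$ are within about $N^{-1/(k+1)}$ of a corner of the cube. A spurious column is equally extreme on these $k+1$ rows with probability about $1/N$. Hence about $d/N$ spurious columns compete with the relevant ones. Each further active scenario rules out a constant fraction of the competitors and uses one unit of budget.*

### 3.1. Proof of Theorem 3.1

We show that an offending path point forces one of countably many patterns to occur in the data, and we sum the probabilities of these patterns. The dyadic boxes used below are a simple instance of the cap coverings familiar from random polytopes [1].

*Step 1: Reductions.* We may assume that $d\ge2k+2$, $N\le d$, and $q\le c_0\ln d$, where $c_0$ is a small constant. In all other cases the right-hand side of (3.1) is at least one for a large enough $C$. We discard the null events on which Lemma 2.1 fails or some entry equals $\pm1$.

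Suppose that a $q$-sparse $x$ minimizes $\Phi_\lambda$ with $\lambda<3/4$. By (2.1), no spurious column exceeds $3/4$ on all active scenarios. For a fixed set of at most $q+1$ signed scenarios with distinct rows, a given column does so with probability at least $c^{q+1}\ge d^{-1/2}$, provided $c_0$ is small. This case therefore has probability at most

$$(q+1)(2N)^{q+1}e^{-\sqrt d/2}\le C/\sqrt d.$$

From now on, $x$ is a $q$-sparse minimizer of $\Phi_\lambda$, with $\lambda\ge3/4$, that has a nonzero relevant component. Let $T$ be its active set, and let $n=|T|\le q+1$.

*Step 2: Two boxes.* Comparison with $0$ gives $\lambda\|x\|_1\le F(0)\le C$, so $\|u\|_1\le C$. Comparison with the vector obtained by deleting the spurious components of $x$ gives $F(x)+\lambda Y<\|u\|_1$. Hence $D:=\|u\|_1-F(x)$ satisfies

$$0<D\le\|u\|_1\le C,\qquad Y\le4D/3.$$

Let $s_\ell$ be the sign of $u_\ell$, with $s_\ell=1$ if $u_\ell=0$. For $\xi\in[-1,1]^{k+1}$ define

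$$\operatorname{dep}(\xi)=\|u\|_1-u^T\xi=\sum_{\ell=0}^k|u_\ell|(1-s_\ell\xi_\ell).$$

The inequality $\rho_\alpha(x)\le F(x)$ becomes

$$y_\alpha\ge D-\operatorname{dep}(\xi_\alpha),\qquad\text{with equality for }\alpha\in T. \tag{3.2}$$

Let $w_\ell$ be the least integer power of 2 with $w_\ell\ge\min\{1,3D/(2|u_\ell|)\}$. Then $w_\ell\le1$ and $|u_\ell|w_\ell\le3D$. Define two boxes in $[-1,1]^{k+1}$:

$$Q^+=\{\xi:1-s_\ell\xi_\ell\le2w_\ell\ \ \forall\ell\},\qquad Q^-=\Big\{\xi:1-s_\ell\xi_\ell\le\frac{w_\ell}{9(k+1)}\ \ \forall\ell\Big\}.$$

By (3.2), active scenarios have depth at most $D+Y\le3D$, so they lie in $Q^+$. Points of $Q^-$ have depth at most $D/3$, so

$$\xi_\alpha\in Q^-\quad\Longrightarrow\quad Y>0\ \text{ and }\ y_\alpha\ge2D/3\ge Y/2. \tag{3.3}$$

We have $w_\ell\ge cD$ for every $\ell$, and $w_\ell\le CD$ whenever $x_\ell=0$. Let $j^*$ maximize $w_j$ over the relevant $j$ with $x_j\ne0$, and put $W=\max_\ell w_\ell$. It follows that, for fixed constants $c_1$ and $C_1$,

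$$w_{j^*}\ge c_1W,\qquad Y\le C_1w_0. \tag{3.4}$$

*Step 3: The pattern.* Let $s^*=\operatorname{sgn}x_{j^*}$. For $\alpha\in T$ put

$$\eta_\alpha=1-s^*b_{\alpha j^*},\qquad \tau_\alpha=1-y_\alpha/Y,$$

with $\tau_\alpha=0$ if $Y=0$. Let $h_\alpha\le2$ be the least integer power of 2 with $h_\alpha\ge\max\{\eta_\alpha,\tau_\alpha\}$. Let $V$ be the set of signed scenarios with $\xi_\alpha\in Q^-$ whose rows do not occur in $T$. We claim four properties.

(A) For all $\alpha\in T$, $\xi_\alpha\in Q^+$ and $1-s^*b_{\alpha j^*}\le h_\alpha$.

(B) Some affine function $\phi$, whose coefficient of $\xi_0$ is $-\sigma$, satisfies $|\phi(\xi_\alpha)|\le C_1w_0h_\alpha$ for all $\alpha\in T$.

(C) No spurious column $j$ has $1-b_{\alpha j}<h_\alpha/4$ for all $\alpha\in T$.

(D) Either $V$ is empty, or some spurious column $j$ and sign $\omega$ satisfy

$$\sum_{\alpha\in T}\frac{1-\omega b_{\alpha j}}{h_\alpha}\le4n,\qquad\frac1{|V|}\sum_{\alpha\in V}\omega b_{\alpha j}\ge\frac14. \tag{3.5}$$

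Property (A) holds by construction. For (B), take $\phi(\xi)=F(x)+Y-u^T\xi$. At $\xi_\alpha$, $\alpha\in T$, it equals $Y\tau_\alpha$, and (3.4) applies.

For (C), condition (2.1) gives $\sum\mu_\alpha\eta_\alpha=1-\lambda$ and $\sum\mu_\alpha\tau_\alpha\le1-\lambda$. Thus $\sum\mu_\alpha h_\alpha\le4(1-\lambda)$, and a column violating (C) would have $g_j>\lambda$.

For (D), suppose that $V\ne\emptyset$, so that $Y>0$. Draw a spurious index $j$ with probability $|x_j|/Y$, and set $\omega=\operatorname{sgn}x_j$. The first quantity in (3.5) is nonnegative and has mean $\sum\tau_\alpha/h_\alpha\le n$. It therefore exceeds $4n$ with probability at most $1/4$. The second quantity is at most 1 and, by (3.3), has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. Some $j$ satisfies both inequalities.

A *pattern* is a deterministic tuple $(T,s,w,j^*,s^*,h)$ of the above kind with $w_{j^*}\ge c_1W$. It *occurs* if (A)–(D) hold. These conditions no longer refer to $x$.

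*Step 4: The probability of a pattern.* Fix a pattern, and put

$$m=N\prod_{\ell=0}^kw_\ell,\qquad\Pi=\prod_{\alpha\in T}h_\alpha.$$

Conditions (A) and (B) involve only the vectors $\xi_\alpha$, $\alpha\in T$. Conditions (C) and (D) involve only the spurious columns and the vectors $\xi_\alpha$ of the other rows. The two pairs of conditions are thus independent.

All $\xi_\alpha$, $\alpha\in T$, lie in $Q^+$ with probability at most $(Cm/N)^n$. Condition on this event. The coordinates remain independent, and coordinate $\ell$ has density at most $C/w_\ell$. Since $w_{j^*}\ge c_1W$, the inequality in (A) has probability at most $C\min\{1,h_\alpha/W\}$ for each $\alpha$.

If $n>k+1$, we also use (B). Minimize $\sum_{\alpha\in T}|\phi(\xi_\alpha)|/h_\alpha$ over the affine functions whose coefficient of $\xi_0$ is $-\sigma$. This is a least absolute deviations problem in $k+1$ parameters, with regressors in general position. Its minimum is attained at the function $\phi_{T_0}$ determined by vanishing on some set $T_0\subset T$ of $k+1$ points.

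Under (B), the $n'=n-k-1$ numbers $\phi_{T_0}(\xi_\alpha)/h_\alpha$, $\alpha\in T\setminus T_0$, therefore form a vector in the 1-norm ball of radius $C_1nw_0$. This ball has volume

$$(2C_1nw_0)^{n'}/n'!\le C^nw_0^{n'}.$$

Fix $T_0$, and condition on everything except $\xi_{\alpha0}$, $\alpha\in T\setminus T_0$. The $n'$ numbers are then independent, with densities at most $Ch_\alpha/w_0$. Using the inequality in (A) on $T_0$ and the ball on $T\setminus T_0$, we obtain

$$\mathbb P\{(\mathrm A),(\mathrm B)\}\le C^n\Big(\frac mN\Big)^n\sum_{T_0}\ \prod_{\alpha\in T_0}\min\Big\{1,\frac{h_\alpha}W\Big\}\prod_{\alpha\in T\setminus T_0}h_\alpha. \tag{3.6}$$

Here $T_0$ ranges over the subsets of $T$ of size $\min\{n,k+1\}$. For $n\le k+1$, the bound follows from (A) alone.

For (C) and (D), condition on all the vectors $\xi_\alpha$. The elements of $V$ have distinct rows, because $Q^-$ and $-Q^-$ are disjoint. For fixed $(j,\omega)$, the first inequality in (3.5) has probability at most $\|f\|_\infty^n(4n)^n\Pi/n!\le C^n\Pi$. The second is independent of the first and has probability at most $e^{-|V|/32}$, by Hoeffding's inequality. There are at least $d/2$ other spurious columns, and each independently violates (C) with probability at least $c^n\Pi$.

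Including the case $V=\emptyset$, the conditional probability of (C) and (D) is at most

$$(1+2C^nd\Pi)\,e^{-c^nd\Pi/2}\,e^{-|V|/32}\le C^n(d\Pi)^{-1/2}e^{-|V|/32}.$$

The variable $|V|$ is binomial, with $N-n$ trials and success probability at least $cm/N$. Since $m\le N$, this gives $\mathbb E\,e^{-|V|/32}\le C^ne^{-cm}$. Hence

$$\mathbb P\{(\mathrm C),(\mathrm D)\}\le C^ne^{-cm}(d\Pi)^{-1/2}. \tag{3.7}$$

*Step 5: Summation.* Multiply (3.6) by (3.7) and sum over $h$. As $t$ runs through the powers of 2 not exceeding 2,

$$\sum_tt^{1/2}\le C,\qquad\sum_t\min\{1,t/W\}\,t^{-1/2}\le CW^{-1/2}.$$

There are at most $2^n$ sets $T_0$, at most $(2N)^n/n!$ sets $T$, and boundedly many choices of $s,j^*,s^*$. Since $W\le1$, the probabilities of the patterns with given $n$ and $w$ sum to at most

$$C^n\frac{m^ne^{-cm}}{n!}\,(dW^{k+1})^{-1/2}=C^n\sqrt{\frac Nd}\ \frac{m^{n-1/2}e^{-cm}}{n!}\prod_{\ell=0}^k\Big(\frac{w_\ell}W\Big)^{1/2}.$$

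The vector $w$ is determined by $m\in N2^{\mathbb Z}$ and the ratios $w_\ell/W\in\{1,\frac12,\frac14,\dots\}$. The last product has a bounded sum over these ratios. Moreover,

$$m^{n-1}e^{-cm/2}\le(n-1)!\,(2/c)^{n-1},\qquad\sum_{m\in N2^{\mathbb Z}}m^{1/2}e^{-cm/2}\le C.$$

The sum over $w$ is therefore at most $C^n\sqrt{N/d}$. Summing over $1\le n\le q+1$ and adding the bound of Step 1 proves (3.1). □

### 3.2. Proof of Theorem 3.2

We first solve the problem restricted to the relevant variables and then account for the spurious ones, as in the primal-dual witness method of [10]. The restricted problem is described by a Poisson limit, a device used for unregularized minimax regression by Knight [5]. Write points of $(0,\infty)^{k+1}$ as $p=(p_0,p')$, with $p'\in(0,\infty)^k$.

LEMMA 3.4. *Let $\mathcal P$ be a homogeneous Poisson process on $(0,\infty)^{k+1}$. Almost surely, there are $v\in(0,\infty)^k$ and $H>0$ such that $p_0+v^Tp'\ge H$ on $\mathcal P$, with equality at $k+1$ points whose projections $p'$ span a simplex containing $\mathbf 1$ in its interior.*

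*Proof.* Almost surely, three things hold: bounded sets contain finitely many points, every rational box with one infinite side contains a point, and $\mathbf 1$ is not in the affine hull of any $k$ projections. In particular, the projections are dense, so

$$\psi(t)=\inf\{p_0:(p_0,t)\in\operatorname{conv}\mathcal P\}$$

is finite and convex on $(0,\infty)^k$.

A convex combination with projection $\mathbf 1$ gives weight at least $1/2$ to points with $\|p'\|_1\le2k$. On these points $p_0$ is bounded away from zero, so $\psi(\mathbf 1)>0$. Let $-v$ be a subgradient of $\psi$ at $\mathbf 1$, and put $H=\psi(\mathbf 1)+v^T\mathbf 1$. Then $G(p):=p_0+v^Tp'-H\ge0$ on $\mathcal P$.

The region $G<0$ contains a small box near $(0,\mathbf 1)$. If some $v_j\le0$, the region would contain this box extended to infinity in direction $j$, and hence a point of $\mathcal P$. So $v>0$.

It follows that only finitely many points have $G=0$, and that all others satisfy $G(p)\ge\kappa(1+\|p'\|_1)$ for some random $\kappa>0$. Take convex combinations with projection $\mathbf 1$ that approach the infimum $\psi(\mathbf 1)$. Their mean value of $G$ tends to zero, so the points with $G>0$ contribute negligibly to both mass and projection. Thus $\mathbf 1$ lies in the convex hull of the projections of the points with $G=0$. Carathéodory's theorem and the third property above give the simplex. □

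In the rest of this subsection, constants may also depend on $\beta$. The constant $K$ is chosen last. In particular, $N$ can be taken as large as needed.

*Step 1: The restricted problem.* For a constant $R\ge1$, set

$$\gamma=RN^{-1/(k+1)},\qquad\lambda=1-\gamma,$$

$$p_\alpha=\gamma^{-1}\big(R^{k+1}(1-\xi_{\alpha0}),\,1-\xi_{\alpha1},\dots,1-\xi_{\alpha k}\big).$$

As $N\to\infty$, the points $p_\alpha$ in any bounded box converge in total variation to a Poisson process of intensity $2f_0(1)f(1)^k$. This intensity does not depend on $R$.

For a configuration as in Lemma 3.4, let $\mu$ be the barycentric coordinates of $\mathbf 1$, and let $P$ be the matrix whose columns are the $k+1$ vectors $(1,p')$. There is an $A\ge1$, independent of $R$, such that with probability at least $1-\beta/8$ the Poisson process has a configuration with

$$1/A\le v_j\le A,\qquad H\le A,\qquad\min\mu\ge1/A,\qquad\|P^{-1}\|_\infty\le A.$$

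This event depends only on the points in $[0,A^2]^{k+1}$. Fix $R$ so that $kA\sigma R^{-(k+1)}\le z_{\min}/4$. For large $N$, the points $p_\alpha$ have such a configuration with probability at least $1-\beta/4$. On this event, choose one as a function of the $\xi_\alpha$ alone, and let $T^\circ$ be its set of $k+1$ signed scenarios. Their rows are distinct, since all their $\xi_\alpha$ are close to $\mathbf 1$.

Put $u^\circ=(\sigma,\sigma R^{-(k+1)}v)$. Let $x_j^\circ=z_j-u_j^\circ>0$ for $1\le j\le k$, and let $x_j^\circ=0$ for $j>k$. Then

$$\rho_\alpha(x^\circ)=\|u^\circ\|_1-\sigma R^{-(k+1)}\gamma\,(p_{\alpha0}+v^Tp'_\alpha).$$

So the scenarios in $T^\circ$ are active at $x^\circ$, and

$$\|u^\circ\|_1-C\gamma\le F(x^\circ)\le\|u^\circ\|_1\le\sigma+z_{\min}/4. \tag{3.8}$$

Also, $\sum_{\alpha\in T^\circ}\mu_\alpha b_{\alpha j}=\lambda$ for $1\le j\le k$.

For a spurious column $j$ and a sign $\omega$, call $(j,\omega)$ a *competitor* if $1-\omega b_{\alpha j}\le4A\gamma$ for all $\alpha\in T^\circ$. Given the $\xi_\alpha$, the expected number of competitors is at most $Cd\gamma^{k+1}\le Cd/N$.

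*Step 2: Case* (i). If $K$ is large, there is no competitor, except with probability at most $\beta/4$. Then $|\sum\mu_\alpha b_{\alpha j}|\le1-4\gamma<\lambda$ for every spurious $j$. By (2.1), $x^\circ$ is a path point, and it has $k\le q$ nonzero components.

*Step 3: Case* (ii). Put $M=C_2\ln(2+d/N)$ and $t=(M/N)^{1/(k+1)}$, where $C_2$ is a large constant. Then $\gamma\le Rt$. Once $C_2$ is fixed, $t$ can be made as small as needed by increasing $K$.

Let $U$ be the set of signed scenarios outside $T^\circ$ with $1-\xi_{\alpha\ell}\le t$ for all $\ell$. The rows in $U\cup T^\circ$ are distinct. By Chernoff's bound, $|U|\ge cM$ except with probability at most $\beta/8$. Given the $\xi_\alpha$, on this event, the expected number of competitors for which $\omega b_{\alpha j}$ averages more than $1/2$ over $U$ is at most

$$C(d/N)e^{-cM/8}\le\beta/8,$$

provided $C_2$ is large. Assume from now on that there is no such competitor.

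For $\theta\in\mathbb R^k$, define weights $\nu_\alpha$ on $U\cup T^\circ$ as follows. Spread mass $4\gamma$ uniformly over $U$, and determine the weights on $T^\circ$ from

$$\sum_\alpha\nu_\alpha(1,p'_\alpha)=(1,\mathbf 1-\theta).$$

The set $U$ contributes at most $4(\gamma+t)$ to each coordinate of this equation. Since $\|P^{-1}\|_\infty\le A$, there is a constant $c_2\le1$ such that $\nu_\alpha\ge1/(2A)$ on $T^\circ$ whenever $\|\theta\|_\infty\le c_2$ and $t$ is small. Thus $\nu$ is a probability vector. The averages $\tilde g_j=\sum\nu_\alpha b_{\alpha j}$ satisfy

$$\tilde g_j=\lambda+\gamma\theta_j\quad(1\le j\le k),\qquad|\tilde g_j|\le1-2\gamma\quad(j>k). \tag{3.9}$$

To see the inequality, write $1-\omega\tilde g_j=\sum\nu_\alpha(1-\omega b_{\alpha j})$, a sum of nonnegative terms. If $(j,\omega)$ is a competitor, $U$ contributes at least $2\gamma$. Otherwise a single element of $T^\circ$ contributes at least $4A\gamma/(2A)=2\gamma$.

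On $U$ we have $\rho_\alpha(x^\circ)\ge(1-t)\|u^\circ\|_1\ge F(x^\circ)-Ct$. Hence, for every $x$,

$$F(x)\ge\sum_\alpha\nu_\alpha\rho_\alpha(x)\ge F(x^\circ)-C\gamma t+\sum_{j=1}^d\tilde g_j(x_j^\circ-x_j).$$

Take $\theta_j=c_2\operatorname{sgn}(x_j^\circ-x_j)$, add the inequality $\lambda\|x\|_1\ge\lambda\sum_{j=1}^kx_j+\lambda Y$, and use (3.9). The result is

$$\Phi_\lambda(x)\ge\Phi_\lambda(x^\circ)+\gamma\big(c_2\|x-x^\circ\|_1-Ct\big).$$

Every minimizer $x$ of $\Phi_\lambda$ therefore satisfies $\|x-x^\circ\|_1\le Ct$.

Each $\rho_\alpha$ is 1-Lipschitz in the 1-norm. By (3.8), it follows that $F(x)\le\sigma+z_{\min}/2$ for small $t$, and that each $\alpha$ active at $x$ has $\rho_\alpha(x^\circ)\ge\|u^\circ\|_1-Ct$. All components of $u^\circ$ are at least $c$, so active scenarios satisfy $1-\xi_{\alpha\ell}\le Ct$ for all $\ell$. The expected number of signed scenarios in this deterministic cube is at most $CM$. By Markov's inequality, after enlarging $C$, every minimizer has at most $CM$ active scenarios, except with probability at most $\beta/8$.

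Choose $x$ to be an extreme point of the compact set of minimizers. It has no more nonzero components than active scenarios. Otherwise, some nonzero direction within its support would leave all active residuals unchanged. Along this direction $\Phi_\lambda$ would be locally affine, hence locally constant, and $x$ would not be extreme. Thus $x$ has at most $CM\le q$ nonzero components when $K$ is large.

*Step 4: Conclusion.* In both cases, with probability at least $1-3\beta/4$ there is a $q$-sparse path point $x$ with $F(x)\le\sigma+z_{\min}/2$. The path point $\bar x$ has at least the 1-norm of $x$, so $F(\bar x)\le F(x)$.

Apply Lemma 2.2 with a scalar $\theta$ such that $(1-\theta)(\sigma+z_{\min})>\sigma+z_{\min}/2$. Except with probability at most $\beta/4$, it shows that $\bar x$ omits no relevant variable. Then $z$ is feasible in step (c), and $L_N^*\le F(z)\le\sigma$. □

## 4. Practical consequences for $L_1$–RCA

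### 4.1. Choosing $N$ and $q$

Let Assumption 1 hold. Fix $q$, $\epsilon$, and $\beta$, and take the smallest $N$ allowed by (1.3). By Theorem 3.1, the probability of selecting any relevant variable is $O(\sqrt{\ln d/d})$. The certificate remains correct, but it typically certifies a fit made entirely of spurious variables.

Suppose instead that we require both (1.3) and a successful selection with probability at least $1/2$. If $N\le\sqrt d$, Theorem 3.1 forces $q\ge c\ln d$, and (1.3) then forces $N\ge c\ln^2d/\epsilon$. Conversely, Theorem 3.2(ii) applies with $q=\lceil K\ln(2+d)\rceil$ and $N$ of order $\ln^2d$. For fixed $\epsilon$ and $\beta$, the least sample size that meets both requirements is therefore of order $\ln^2d$.

The experiment in [2, section 4.2] has $N/d=2$, which is the scale of the transition. Our constants are not precise enough to predict its outcome. The theorems do show that its success cannot persist at a fixed budget as $d/N\to\infty$.

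### 4.2. Selecting by magnitude

The path passes close to $z$ long before $N$ reaches $d$, but it is not sparse enough there. The following estimate is of the type proved in [12]. We include a short proof for the present model.

PROPOSITION 4.1. *Under Assumption 1, if $N\ge C\ln(d/\beta)$, then with probability at least $1-\beta$ every minimizer $x$ of $\Phi_{1/2}$ satisfies $\|x-z\|_1<z_{\min}/2$. Its $k$ largest components in absolute value are then the relevant ones.*

*Proof.* Fix $0<t\le1/4$ with $4t\sigma<z_{\min}/2$. For each sign vector $s\in\{\pm1\}^{k+1}$, consider the rows with $s_\ell b_\ell^{(i)}\ge1-t$ for all $0\le\ell\le k$. Except with probability at most $Cde^{-cN}$, each of these sets has at least $cN$ rows, and every spurious column averages at most $1/4$ in absolute value over it.

Averaging the residuals over the set that matches the signs of $u$ gives $F(x)\ge(1-t)\|u\|_1-Y/4$. With $E=\sum_{j=1}^k|x_j-z_j|$, this yields

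$$\Phi_{1/2}(x)\ge(1-t)\sigma+\tfrac12\|z\|_1+(\tfrac12-t)E+\tfrac14Y.$$

Since $\Phi_{1/2}(z)\le\sigma+\frac12\|z\|_1$, every minimizer has $\|x-z\|_1=E+Y\le4t\sigma$. □

One can thus replace step (b) by keeping the $q\ge k$ largest components of a minimizer of $\Phi_{1/2}$. The guarantee (1.3) still applies, because its proof in [2] is a union bound over all supports of size $q$. Under Assumption 1, the modified algorithm is both certified and successful with $N$ of order $\ln d$, for fixed $q$, $\epsilon$, and $\beta$.

## 5. A lower bound for arbitrary design densities

The threshold of order $d$ was derived for bounded designs. The need for polynomially many scenarios at a fixed budget is more general. It holds, for example, for Gaussian designs.

THEOREM 5.1. *In (1.1), let the design entries be i.i.d. with any density on $\mathbb R$. Let the noise terms be i.i.d. with a density and independent of the design. Fix $k$ and $q$, and let $d\to\infty$ with $N>q$ and $N^{q+1}\le d/\ln^2d$. Then, with probability tending to one, no $q$-sparse path point has a nonzero relevant component.*

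*Proof.* Condition (2.1) and Lemma 2.1 remain valid. Put $\delta=N^{-1}(\ln d)^{-1/(2q+2)}$. Except with probability at most $2kN\delta\to0$, all entries of the relevant columns lie between the quantiles of orders $\delta$ and $1-\delta$. Condition on such relevant columns.

Fix a relevant index $j$, a sign $s$, and a set $T$ of at most $q+1$ signed scenarios with distinct rows. A given spurious column $l$ satisfies

$$s\,b_{\alpha l}>s\,b_{\alpha j}\quad\text{for all }\alpha\in T$$

with probability at least $\delta^{q+1}\ge(\ln d)^{3/2}/d$. For $d\ge2k$, the probability that no spurious column does so is at most $\exp(-\frac12(\ln d)^{3/2})$. There are $O(d)$ triples $(j,s,T)$, so with probability tending to one each of them has such a column.

On this event, suppose that a $q$-sparse path point has active set $T$ and a relevant component $x_j$ of sign $s$. Then $sg_l>sg_j=\lambda$, which contradicts (2.1). □

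## 6. Concluding remarks

For a fixed sparse signal under Assumption 1, certification and selection by $L_1$–RCA take place on different scales. At a fixed budget $q\ge k$, the first needs a number of scenarios of order $\ln d$, while the second needs order $d$. The cause is that a $q$-sparse minimax solution rests on at most $q+1$ scenarios, and so few scenarios cannot separate the relevant columns from their competitors.

Several quantities remain undetermined: the dependence of the constants on $k$, the sharp constant in front of $\ln(d/N)$, and the limiting probability of success when $N/d$ has a positive finite limit. For unbounded designs we have proved only the lower bound of Theorem 5.1, and we do not claim that its exponent is sharp.
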